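# Nearly Linear Convergence of Adaptive Stochastic Gradient Descent at Degenerate Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that single-sample stochastic gradient descent (SGD) with an adaptive scalar stepsize reaches error $\epsilon$ in $O(\log^2\frac1\epsilon\,(\log\log\frac1\epsilon)^2)$ iterations on a class of over-parameterized models that violate the Polyak-Łojasiewicz (PL) inequality. On the same models, SGD and AdaGrad-Norm with small stepsizes need $\Omega(1/\epsilon)$ iterations. The class is defined by quartic growth and an invariant submodel. It includes matrix sensing with over-specified rank and two-layer networks with redundant neurons and fixed output weights. The method repeatedly sends the loss back up, and we show that such spikes are necessary. We also show that $\log^2\frac1\epsilon$ is optimal for bounded steps chosen from losses and gradient norms. Without an invariant submodel, every choice of stepsizes can be polynomially slow.

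## 1 Introduction

We study the nonlinear least squares problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi f_\xi(x),\qquad f_\xi(x)=\tfrac12\|r_\xi(x)\|^2,$$

where $r_\xi(x)\in\mathbb R^m$ is the residual of a model on a sample $\xi$. Samples come from a finite dataset or from a stream, and the model can fit all of them exactly. The algorithms of interest are

$$x_{t+1}=x_t-h_t\nabla f_{\xi_t}(x_t),\tag{1}$$

with independent samples $\xi_t$ and scalar stepsizes $h_t$.

If $F$ is strongly convex or satisfies the PL inequality, a small constant stepsize gives linear convergence (Needell et al., 2016; Bassily et al., 2018). Xie et al. (2020) asked whether adaptive stepsizes do the same, with over-parameterized networks as their motivating application. They analyzed AdaGrad-Norm (Ward et al., 2019), which uses

$$b_{t+1}^2=b_t^2+\|\nabla f_{\xi_t}(x_t)\|^2,\qquad h_t=\eta/b_{t+1}.$$

For strongly convex problems they identified two stages. In the first, a large stepsize may increase the error. In the second, the error contracts linearly. Later linear rates for adaptive methods also rest on strong convexity or PL (Loizou et al., 2021; Jiang and Stich, 2023; Chakrabarti and Baranwal, 2024).

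Over-parameterization can itself destroy these assumptions. When a model has more neurons or a higher rank than its target, the loss may grow only quartically in the redundant directions. Gradient methods then slow to a polynomial rate (Richert et al., 2022; Xiong et al., 2024). For matrix sensing, remedies include a problem-specific preconditioner (Zhang et al., 2021) and an initialization that shrinks with the target accuracy (Stöger and Soltanolkotabi, 2021). Bai et al. (2026) study the linear convergence of Adam on degenerate polynomials.

The closest result is that of Davis et al. (2024). Under quartic growth and a constant-rank condition, they show that *full-batch* gradient descent converges locally in $O(\log^2\frac1\epsilon)$ iterations. Their method alternates many short steps with one long Polyak step. Kelner et al. (2022) use a related interleaving for objectives with several scales. We borrow this alternating pattern.

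The full-batch argument fails for a single sample. At distance $D$ from the solution, the short steps reach a valley where the full gradient has size $D^3$ and points along the valley. A sampled gradient there typically has size $D^2$ and points across it. A step long enough to make progress therefore throws the iterate a constant distance away, however small $D$ is.

We show that SGD can survive these excursions and profit from them, because of the symmetry that over-parameterization creates. To our knowledge, this is the first polylogarithmic guarantee for (1), from a fixed initial point, on such models.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $J_\xi$ is the Jacobian of $r_\xi$. A superscript $+$ marks a value after one step. The constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the problem unless stated otherwise.

### 1.1 Main Contributions

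Our method, Spiked SGD, repeats two stages.

- **Descent stage.** Ordinary SGD removes the error in the well-conditioned directions. What remains of the residual comes from the redundant parameters.
- **Spike stage.** One step is taken with the residual normalized to length one. The loss jumps, but the redundant parameters contract by a factor that does not depend on how small they already are.

The transient growth of the error, which happens once in the analysis of Xie et al. (2020), is here repeated on purpose. Informally, we prove the following.

1. Spiked SGD converges nearly linearly from every point that gradient flow carries to the solution set (Theorem 1). For isotropic matrix sensing, this is almost every point.
2. Small stepsizes need $\Omega(1/\epsilon)$ iterations (Theorem 2). Near the solution, no stepsize rule makes the last-iterate loss $o(t^{-2})$, so fast methods must spike (Theorem 3).
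3. The exponent $2$ in $\log^2\frac1\epsilon$ is optimal for rules based on losses and gradient norms (Theorem 4).
4. Quartic growth alone is not enough: the theorem of Davis et al. (2024) has no general analogue for (1) (Theorem 5).

**Table 1.** Iterations needed for $\min_t\operatorname{dist}(x_t,\mathcal S)^2\le\epsilon$, where $\mathcal S$ is the solution set. A dagger marks a worst-case instance.

| Setting | Algorithm | Iterations |
|---|---|---|
| Strongly convex | AdaGrad-Norm, large $b_0$ | $O(\log\frac1\epsilon)$ (Xie et al., 2020) |
| Quartic growth | Full batch, Polyak steps | $O(\log^2\frac1\epsilon)$ (Davis et al., 2024) |
| Quartic growth | SGD, any stepsizes | $\Omega(\epsilon^{-1/2})^\dagger$ |
| With invariant submodel | SGD or AdaGrad-Norm, small stepsizes | $\Omega(1/\epsilon)$ |
| With invariant submodel | **Spiked SGD** | $O(\log^2\frac1\epsilon\,(\log\log\frac1\epsilon)^2)$ |
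| With invariant submodel | Norm-adaptive SGD, bounded steps | $\Omega(\log^2\frac1\epsilon)^\dagger$ |

## 2 Problem Setup

> **Algorithm 1: Spiked SGD**
>
> **Input:** $x=x_0\in\mathbb R^d$ and $\eta>0$.
>
> **For** $k=1,2,\dots$, set $\eta_k=\eta/\log(k+2)$ and $n_k=\lceil k/\eta\rceil$, and do:
>
> 1. *Descent.* Repeat $n_k$ times: draw $\xi$ and set $x\leftarrow x-\eta_k\nabla f_\xi(x)$.
> 2. Record $\hat x_k=x$.
> 3. *Spike.* Draw $\xi$ and, if $f_\xi(x)>0$, set $x\leftarrow x-\dfrac{\eta_k}{\sqrt{2f_\xi(x)}}\nabla f_\xi(x)$.

Every step has the form (1) and uses one fresh sample. The point $\hat x_k$ is reached within $k^2/\eta+2k$ iterations.

**Assumptions.**

- **(A1) Smoothness.** Each $r_\xi$ is $C^3$. On compact sets, $r_\xi$ and its first three derivatives are bounded uniformly in $\xi$.
- **(A2) Interpolation.** Every $r_\xi$ vanishes on a compact smooth submanifold $\mathcal S\subset\mathbb R^d$, which may be a single point.
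- **(A3) Invariant submodel.** There are a smooth submanifold $\mathcal N\supset\mathcal S$ and $\delta_*>0$ such that $y-J_\xi(y)^\top s\in\mathcal N$ for all $\xi$, whenever $y\in\mathcal N$, $\operatorname{dist}(y,\mathcal S)\le\delta_*$ and $\|s\|\le\delta_*$.
- **(A4) Growth.** For some $\mu>0$ and all $x$ near $\mathcal S$, $F(x)\ge\mu\operatorname{dist}(x,\mathcal S)^4$. If also $x\in\mathcal N$, then $F(x)\ge\mu\operatorname{dist}(x,\mathcal S)^2$.

Submanifolds are embedded and have no boundary. No convexity is assumed, and the algorithm does not know $\mathcal N$. Mini-batches are covered by stacking residuals.

## 3 Invariant Submodels

Assumption (A3) says that SGD started in a smaller model stays in it. Symmetry produces this property. If each $r_\xi$ is invariant under a group of orthogonal maps, the subspace fixed by the group is preserved by every gradient step. Invariant sets of this kind are studied by Fukumizu and Amari (2000) and Chen et al. (2023). The latter show that gradient noise can attract SGD to them. We assume no such attraction.

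The following examples are verified in Appendix D.

**Example 1. Matrix sensing.** Let $M^*\succeq0$ be $n\times n$ of rank $p_*\ge1$. For $X\in\mathbb R^{n\times p}$ with $p\ge p_*$, let

$$r_\xi(X)=\langle A_\xi,XX^\top-M^*\rangle.$$

Suppose the $A_\xi$ are bounded and symmetric, and that $\mathbb E\langle A_\xi,M\rangle^2\ge\gamma\|M\|^2$ for some $\gamma>0$ and all symmetric $M$ of rank at most $2p$. Then (A1)–(A4) hold, with $\mathcal N$ the matrices of rank $p_*$.

Call the measurements *isotropic* if equality holds for all symmetric $M$. In that case gradient flow converges to $\mathcal S=\{X:XX^\top=M^*\}$ from almost every initial point.

**Example 2. Two-layer networks.** Let the input $a$ have bounded support with nonempty interior, and let

$$r_a(W)=\sum_{j=1}^p\tanh\langle W_j,a\rangle-\sum_{i=1}^{p_*}p_i\tanh\langle W_i^*,a\rangle.$$

The teacher weights $W_i^*$ are nonzero and pairwise non-parallel, and the positive integers $p_i$ sum to $p$. Let $\mathcal S$ be a point at which $p_i$ student neurons equal $W_i^*$ for each $i$. Then (A1)–(A4) hold, with $\mathcal N$ the subspace on which the neurons of each group coincide.

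**Coordinates near the submodel.** For $x$ near $\mathcal S$, let $y$ be the nearest point of $\mathcal N$ to $x$, and let $z$ be the nearest point of $\mathcal S$ to $y$. Both depend smoothly on $x$. Put

$$v=x-y,\qquad u=y-z.$$

Let $\Pi_z$ be the orthogonal projector onto $E_z=T_z\mathcal N\cap(T_z\mathcal S)^\perp$. Let $\Sigma_z=\mathbb E\,J_\xi(z)^\top J_\xi(z)$, with pseudoinverse $\Sigma_z^\dagger$. Define

$$Q_\xi=\tfrac12J_\xi(x)v,\qquad b=\Sigma_z^\dagger\,\mathbb E\,J_\xi(z)^\top Q_\xi,$$

$$q_\xi=Q_\xi-J_\xi(z)b,\qquad w=\Pi_zu+b.$$

To leading order, $Q_\xi$ is the residual caused by the redundant parameters $v$. Its part $q_\xi$ is what the submodel cannot compensate, while $w$ measures the error that the submodel can remove. Write

$$D=\|w\|+\|v\|,\qquad\rho=\|w\|+\|v\|^2.$$

**Lemma 1. (Decomposition of the residual)** Under (A1)–(A4), the following hold near $\mathcal S$.

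- (a) $r_\xi(x)=J_\xi(z)w+q_\xi+O(D\rho)$, and both $q_\xi$ and $b$ are $O(\|v\|^2)$.
- (b) $\mathbb E\,J_\xi(z)^\top q_\xi=0$, $\ \mathbb E\|J_\xi(z)w\|^2\ge2\mu\|w\|^2$, and $\mathbb E\|q_\xi\|^2\ge\mu\|v\|^4$.
- (c) $\operatorname{dist}(x,\mathcal S)\asymp D$ and $\sqrt{F(x)}\asymp\rho$.

By (c), $F$ grows exactly quartically in the directions normal to $\mathcal N$. Since the PL inequality implies quadratic growth, it fails whenever $\dim\mathcal N<d$.

## 4 Nearly Linear Convergence Rates

All proofs are in the Supplementary Material. Let $\theta_k=k/\log(k+2)$.

**Theorem 1. (Convergence of Spiked SGD)** Assume (A1)–(A4). There are constants $c,C,\delta_0>0$ for which Algorithm 1 satisfies the following.

**Case 1:** Let $\eta$ and $x_0$ be arbitrary. Almost surely, if $\operatorname{dist}(x_t,\mathcal S)\le\delta_0$ for all large $t$, then for all large $k$,

$$\operatorname{dist}(\hat x_k,\mathcal S)^2\le\exp\big(-c\min\{\eta,1\}\,\theta_k\big).$$

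**Case 2:** Suppose the gradient flow of $F$ from $x_0$ converges to $\mathcal S$, and let $\delta_h\in(0,1)$. There are $\eta_0$ and $k_0$, depending on $x_0$ and $\delta_h$, such that for every $\eta\le\eta_0$ and $k\ge k_0$, with probability at least $1-\delta_h$,

$$\operatorname{dist}(\hat x_k,\mathcal S)^2\le\frac C{\delta_h}\exp(-c\,\eta\,\theta_k).$$

Hence, for fixed $x_0,\delta_h,\eta$, we have $\min_{t\le T}\operatorname{dist}(x_t,\mathcal S)^2\le\epsilon$ with probability at least $1-\delta_h$ after

$$T=O\Big(\log^2\tfrac1\epsilon\,\big(\log\log\tfrac1\epsilon\big)^2\Big)$$

iterations.

Neither $x_0$ nor $\eta$ depends on $\epsilon$. For isotropic matrix sensing, Case 2 applies to almost every initial point and every $p\ge p_*$.

**Remark 1.** Suppose $m=1$ and $\|\nabla r_\xi\|$ is bounded below on $\mathcal S$, uniformly in $\xi$. Then the spike may be replaced by $x\leftarrow x-\eta_k\nabla f_\xi/\|\nabla f_\xi\|$, since Lemma 4 below covers both. This is the first step of AdaGrad-Norm after its accumulator is reset to zero.

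Without spikes, the iteration count is polynomial in $1/\epsilon$. We call a stepsize *predictable* if it is chosen before the current sample is drawn.

**Theorem 2. (Small stepsizes are slow)** Assume (A1)–(A4). There are $\delta,C>0$ with the following property. Run (1) from $x_0\notin\mathcal N$, either with predictable stepsizes in $[0,\delta]$ or as AdaGrad-Norm with $b_0\ge\max\{1,\eta/\delta\}$. Then

$$\mathbb P\Big(\min_{t\le T}\operatorname{dist}(x_t,\mathcal S)^2\le\epsilon\Big)\le C\epsilon\big(T+\operatorname{dist}(x_0,\mathcal N)^{-2}\big)+C\operatorname{dist}(x_0,\mathcal S)^2.$$

Theorem 1 concerns the recorded points $\hat x_k$. The next result shows that its rate cannot hold along the whole trajectory.

**Theorem 3. (Spikes are necessary)** Assume (A1)–(A4), together with one of the following.

**Case 1:** The stepsizes satisfy $|h_t|\le\bar h$.

**Case 2:** The stepsizes are arbitrary, $m=1$, and $\|\nabla r_\xi\|\ge\gamma>0$ on $\mathcal S$ for all $\xi$.

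There are $\delta_1,c,C>0$, depending also on $\bar h$ or $\gamma$, such that every trajectory of (1) that starts outside $\mathcal N$ and stays within $\delta_1$ of a point of $\mathcal S$ satisfies

$$F(x_T)\ge c\operatorname{dist}(x_0,\mathcal N)^4\exp\Big(-C\sum_{t=0}^T\sqrt{F(x_t)}\Big)\quad\text{for all }T.$$

In particular, $\limsup_t t^2F(x_t)>0$.

Thus a small loss must be paid for by large losses earlier. If the best loss decays faster than every power of $t$, the current loss still returns to order $t^{-2}$ or more infinitely often.

Call a rule *norm-adaptive* if $h_t$ depends on the current sample only through $f_{\xi_t}(x_t)$ and $\|\nabla f_{\xi_t}(x_t)\|$. The rule may use the entire past, independent randomness, and full knowledge of the problem. AdaGrad-Norm, stochastic Polyak steps and Algorithm 1 are all norm-adaptive.

**Theorem 4. (The squared logarithm is optimal)** There is a problem in $\mathbb R^5$ satisfying (A1)–(A4), with $\mathcal S=\{0\}$, such that the following holds for every $x_0\notin\mathcal N$ and $\epsilon\le e^{-16}$. For any norm-adaptive rule, the probability of reaching $\|x_t\|^2\le\epsilon$ within $T$ steps, each of length at most $1/2$, is at most

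$$\frac{C(x_0)\,(T+1)}{\log^2(1/\epsilon)}.$$

**Theorem 5. (Quartic growth alone is not enough)** There are two analytic residuals on $\mathbb R^2$ and a parabola $\mathcal N$ such that (A1), (A2) and (A4) hold with $\mathcal S=\{0\}$, and both sample gradients are tangent to $\mathcal N$ along $\mathcal N$. Yet for every $x_0$ below the parabola, every sequence of samples and every sequence of real stepsizes,

$$\|x_t\|\ge\frac{c(x_0)}{t+1},\qquad F(x_t)\ge\frac{c(x_0)}{(t+1)^4}.$$

**Remark 2.** The minimizer in Theorem 5 is isolated and has quartic growth, so the full-batch method of Davis et al. (2024) converges locally in $O(\log^2\frac1\epsilon)$ steps. Using one of the two samples at a time makes the cost polynomial in $1/\epsilon$. The example also shows that (A3) cannot be weakened to invariance under the sample gradient flows.

## 5 Two-Stage Framework

Every step of (1) can be written as $x^+=x-J_\xi(x)^\top s$ with $s=h\,r_\xi(x)$. By (A3), such a step changes $v$ only in proportion to $\|v\|$. A spike much longer than $\|v\|$ therefore does not erase earlier progress.

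There remains a difficulty. The descent after a spike changes $\|v\|^2$ by as much as the spike itself does, and possibly in the wrong direction. We cancel this effect with a correction term, in the spirit of perturbed test functions (Kushner, 1984):

$$Y=\|v\|^2-4\langle b,w\rangle.$$

**Lemma 2. (Effect of one step)** For $x$ near $\mathcal S$ and small $s$,

$$v^+=v+O(\|v\|\|s\|),\tag{2}$$

$$w^+=w-J_\xi(z)^\top s+O\big(\|s\|(D+\|s\|)\big),\tag{3}$$

$$Y^+=Y-4\langle q_\xi,s\rangle+O\big(\|v\|^2\|s\|(D+\|s\|)\big).\tag{4}$$

For a small $\delta>0$, let $\mathcal U$ be the set of points near $\mathcal S$ with $\|v\|,\|w\|\le\delta$. Define

$$Z=Y+\Lambda\|v\|^2\|w\|^2,\qquad N=\sqrt{\|w\|^2+\delta\|v\|^4},$$

where the constant $\Lambda$ is chosen in the proof of Lemma 3. Neither $\Lambda$ nor the constants in Lemmas 3 and 4 depend on $\delta$. For small $\delta$, both $Y$ and $Z$ lie in $[\|v\|^2/2,\,2\|v\|^2]$ on $\mathcal U$, and also after a step of length $O(\delta)$ from $\mathcal U$.

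### 5.1 The Descent Stage

Descent makes $w$ small compared with $\|v\|^2$, and does not increase $Z$ in expectation.

**Lemma 3. (Descent step)** Let $\delta$ be small enough, $x\in\mathcal U$, $0\le h\le\delta$, and $s=h\,r_\xi(x)+O(h\rho^2)$. Then

$$\mathbb E\|w^+\|^2\le(1-3\mu h)\|w\|^2+Ch\delta\|v\|^4,\tag{5}$$

$$\mathbb EZ^+\le Z-\mu h\|v\|^4,\tag{6}$$

$$\mathbb EN^+\le(1-\mu h)N+Ch\sqrt\delta\,Z.\tag{7}$$

### 5.2 The Spike Stage

Once $w$ is small, $r_\xi$ is close to $q_\xi$. Normalizing it improves the gain $h\|v\|^4$ in (6) to a gain of order $h\|v\|^2$.

**Lemma 4. (Spike step)** There is $c_0>0$ such that the following holds for small enough $\delta$. Let $x\in\mathcal U$, $0\le h\le\delta$, and $s=h\kappa_\xi\,r_\xi(x)/\|r_\xi(x)\|$, where $0/0=0$ and $\kappa_\xi$ lies between two fixed positive constants. Then

$$\mathbb EZ^+\le(1-2c_0h)Z+Ch\|w\|.\tag{8}$$

Algorithm 1 uses $\kappa_\xi=1$.

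## 6 Discussions

Under (A1)–(A4), adaptive stepsizes reduce the cost of SGD from $\Omega(1/\epsilon)$ to nearly $\log^2\frac1\epsilon$. This rate is optimal for norm-adaptive rules with bounded steps, up to a factor $(\log\log\frac1\epsilon)^2$. That factor comes from the slow decay of $\eta_k$, which we use to rule out rare escapes over infinitely many rounds.

Several questions remain. First, our constants are not explicit, and $\eta_0$ depends on the initial point. Second, we assume exact interpolation and bounded data. Third, networks with trainable output weights need not satisfy (A3), and we do not know whether a per-neuron stepsize restores the result for them. Finally, this paper is purely theoretical, and we have not tested Algorithm 1 numerically.

# Supplementary Material

- Appendix A: Proof of Theorem 1
- Appendix B: Proofs of the Lower Bounds
- Appendix C: Proofs of the Lemmas
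- Appendix D: Verification of the Examples

## A Proof of Theorem 1

Let $t_k$ be the first time of round $k$, and let $\hat t_k=t_k+n_k$, so that $\hat x_k=x_{\hat t_k}$. Note that $\eta_kn_k\ge\theta_k$ and $k\eta_k=\eta\theta_k$.

### A.1 Contraction over one round

Fix $K$ with $\eta_K\le\delta$. Let $\tau$ be the first time $t\ge t_K$ at which $x_t\notin\mathcal U$. For $k\ge K$ put

$$a_k=\mathbb E[Z(x_{t_k});\ \tau>t_k].$$

Both $Z$ and $N$ are nonnegative after any step from $\mathcal U$, so discarding the paths that exit can only lower their expectations. By (6), $\mathbb E[Z(x_t);\tau>t]\le a_k$ throughout the descent stage of round $k$. Iterating (7), and using $\|w\|\le N\le1$ on $\mathcal U$, gives

$$\mathbb E[\|w(\hat x_k)\|;\ \tau>\hat t_k]\le e^{-\mu\theta_k}+C\sqrt\delta\,a_k.\tag{9}$$

Now apply (8). We fix $\delta$ small enough that the term containing $\sqrt\delta$ uses at most half of the contraction. Then

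$$a_{k+1}\le(1-c_0\eta_k)a_k+C\eta_ke^{-\mu\theta_k}.\tag{10}$$

For $k\ge2K$, iterate (10) from $j=\lceil k/2\rceil$. We have $a_j\le1$ and $k-j\ge k/3$. For $j\le i\le k$ we also have $\eta_i\ge\eta_k$ and $\theta_i\ge\theta_k/2$. Therefore

$$a_k\le e^{-c_0\eta\theta_k/3}+Ce^{-\mu\theta_k/2}.$$

On $\mathcal U$, Lemma 1(c) gives $\operatorname{dist}(x,\mathcal S)^2\le C(\|w\|+Z)$. Together with (9), this yields

$$\mathbb E[\operatorname{dist}(\hat x_k,\mathcal S)^2;\ \tau=\infty]\le C\exp\big(-2c\min\{\eta,1\}\theta_k\big),\qquad k\ge2K.\tag{11}$$

These estimates also hold conditionally on $x_{t_K}$.

### A.2 Case 1

Choose $\delta_0$ so that the $\delta_0$-neighborhood of $\mathcal S$ lies in $\mathcal U$. By (11), Markov's inequality and the Borel–Cantelli lemma, the claimed bound holds for all large $k$, almost surely on $\{\tau=\infty\}$. The event in Case 1 is contained in the countable union of these events over $K$.

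### A.3 Case 2

We first bound the exit probability. Let $\eta\le\delta$, and let $K$ satisfy $e^{-3\mu\theta_K}\le1/16$. Condition on a point $x_{t_K}\in\mathcal U$ with $\|w\|\le\delta/2$.

*Exit through $v$.* Since $\eta_k\le\eta$ and $\sum_ke^{-\mu\theta_k}<\infty$, summing (10) gives

$$\sum_{k\ge K}\eta_ka_k\le C(a_K+\eta).$$

By (6) and (8), the stopped process $Z(x_{t\wedge\tau})$ drifts upward only at spikes, and then by at most $C\eta_k\|w(\hat x_k)\|$. Using (9), we get $\mathbb EZ(x_{t\wedge\tau})\le C(a_K+\eta)$ for all $t\ge t_K$. An exit with $\|v\|>\delta$ has $Z\ge\delta^2/2$, so

$$\mathbb P(\tau<\infty,\ \|v(x_\tau)\|>\delta)\le C(a_K+\eta)/\delta^2.\tag{12}$$

*Exit through $w$.* Let $\Phi_j$ be the value of $\|w\|^2$ after $j$ descent steps of round $k$. Let $M_j$ be $\Phi_{j+1}$ minus its conditional mean if that step is taken before the exit, and zero otherwise. By (3), $|M_j|\le C\eta_k$. By (5), up to and including the exit time,

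$$\Phi_j\le(1-3\mu\eta_k)^j\Phi_0+C\delta^5+\sum_{i<j}(1-3\mu\eta_k)^{j-1-i}M_i.$$

We may assume $C\delta^5\le\delta^2/64$. The squared bounds on the summands add up to at most $C\eta_k$. By Azuma's inequality, the sum exceeds $\delta^2/64$ with probability at most $e^{-c\delta^4/\eta_k}$. The probability that this happens for some $k$ and $j$ is at most

$$\sum_{k\ge1}\lceil k/\eta\rceil\,(k+2)^{-c\delta^4/\eta},\tag{13}$$

which tends to zero as $\eta\to0$.

Suppose it never happens, and that round $k$ starts with $\|w\|\le\delta/2$. Then $\Phi_j<\delta^2$ during the descent, and at its end

$$\Phi_{n_k}\le\delta^2/64+\delta^2/32\le\delta^2/16.$$

For small $\eta$, the spike adds at most $C\eta\le\delta/4$ to $\|w\|$. The next round therefore also starts with $\|w\|\le\delta/2$. By induction, no exit has $\|w\|>\delta$.

*Reaching the neighborhood.* Let $X(\cdot)$ be the gradient flow from $x_0$, and let $T_K=\sum_{k<K}\theta_k$. Choose $K$, independently of $\eta$, so large that every point of some neighborhood of $X(T_K)$ lies in $\mathcal U$, has $\|w\|\le\delta/2$, and makes $Ca_K/\delta^2\le\delta_h/8$ in (12).

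Stop the iterates if they leave the unit neighborhood of the flow line. During the first $K-1$ rounds, with constants depending on $K$ and $x_0$:

- the descent stepsizes are at most $\eta$ and sum to $T_K+O(\eta)$;
- the spikes move the iterate by $O(\eta)$ in total;
- the accumulated gradient noise is a martingale with second moment $O(\eta)$.

The inequalities of Doob and Gronwall then show that $x_{t_K}\to X(T_K)$ in probability as $\eta\to0$.

Combining this with (12) and (13), we obtain $\mathbb P(\tau<\infty)\le\delta_h/2$ for all small $\eta$. Markov's inequality applied to (11) proves Case 2 with $k_0=2K$. Finally, $k=O(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ rounds suffice, and they take $O(k^2)$ iterations. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

If $x_0\notin\mathcal U$, the bound is trivial for large $C$. Otherwise let $\tau$ be the exit time from $\mathcal U$.

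Lemma 3 applies to each step before $\tau$. For AdaGrad-Norm, take $h=\eta/b_t$. Since $b_t\ge1$, we have $b_t/b_{t+1}=1+O(\rho^2)$, so $s=h\,r_\xi+O(h\rho^3)$.

By (5) and (6), $Z+\|w\|^2$ stopped at $\tau$ is a nonnegative supermartingale. It is at least $\delta^2/2$ at an exit. Hence

$$\mathbb P(\tau<\infty)\le C\operatorname{dist}(x_0,\mathcal S)^2/\delta^2.$$

By (2), $v$ stays nonzero up to time $\tau$. By (4) and Lemma 1,

$$Y^+-Y=O(h\rho\|v\|^2),\qquad|\mathbb EY^+-Y|\le Ch\|v\|^2(\|v\|^2+\|w\|^2).$$

A second-order expansion of the reciprocal gives

$$\mathbb E\frac1{Y^+}\le\frac1Y+Ch\Big(1+\frac{\|w\|^2}{\|v\|^2}\Big).$$

From (2) and (5),

$$\mathbb E\frac{\|w^+\|^2}{\|v^+\|^2}\le(1-2\mu h)\frac{\|w\|^2}{\|v\|^2}+Ch.$$

For a large constant $\Lambda'$, the function $H=1/Y+\Lambda'\|w\|^2/\|v\|^2$ therefore satisfies $\mathbb EH^+\le H+C$.

Initially $H\le C\operatorname{dist}(x_0,\mathcal N)^{-2}$. At any point of $\mathcal U$ with $\operatorname{dist}(x,\mathcal S)^2\le\epsilon$, we have $H\ge1/(2\epsilon)$. Optional stopping and Markov's inequality finish the proof. ∎

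### B.2 Proof of Theorem 3

By Lemma 1, $\|r_\xi(x)\|\le C\sqrt{F(x)}$ near $\mathcal S$. We claim that for small $\delta_1$, the vector $s_t=h_tr_{\xi_t}(x_t)$ is small and satisfies

$$\|s_t\|\le C\big(\sqrt{F(x_t)}+\sqrt{F(x_{t+1})}\big).$$

In Case 1 this is immediate. In Case 2, choose $\delta_1$ so that on the ball each $\nabla r_\xi$ is within $\gamma/4$ of its value at the center. The step has length at most $2\delta_1$, so $|s_t|\le3\delta_1/\gamma$. By the mean value theorem, for some $x'$ between $x_t$ and $x_{t+1}$,

$$|r_{\xi_t}(x_{t+1})-r_{\xi_t}(x_t)|=|s_t|\,\langle\nabla r_{\xi_t}(x'),\nabla r_{\xi_t}(x_t)\rangle\ge\gamma^2|s_t|/4.$$

This proves the claim.

By (2), $\|v_{t+1}\|\ge e^{-C\|s_t\|}\|v_t\|$. Put $S_T=\sum_{t\le T}\sqrt{F(x_t)}$. Lemma 1(c) gives

$$\sqrt{F(x_T)}\ge c\|v_T\|^2\ge c\|v_0\|^2e^{-CS_T},$$

which is the stated inequality. Summing it over time gives $S_T\ge cT\|v_0\|^2e^{-CS_T}$, so $S_T\ge c\log T$ for large $T$. If $t^2F(x_t)$ tended to zero, we would have $S_T=o(\log T)$, a contradiction. ∎

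### B.3 Proof of Theorem 4

Write $x=(u,v)\in\mathbb R^3\times\mathbb R^2$. Let $a$ be uniform on the unit sphere of $\mathbb R^3$, and let $B$ be an independent, uniformly random reflection of the plane. Define

$$r_{a,B}(u,v)=\langle a,u\rangle+\tfrac12\langle v,Bv\rangle.$$

Then $F=\|u\|^2/6+\|v\|^4/16$, and (A1)–(A4) hold with $\mathcal N=\{v=0\}$. A step has the form

$$u^+=u-sa,\qquad v^+=v-sBv.$$

The gradient norm is $|r|\sqrt{1+\|v\|^2}$. Given the past and the rule's own randomness, $s$ is therefore a function of $r$. Replace $s$ by zero whenever $|s|>1/2$. This does not affect trajectories whose steps have length at most $1/2$.

Define

$$\ell=\log\frac1{\|v\|},\qquad g=\log\max\Big\{1,\frac{\|u\|}{\|v\|^2}\Big\},\qquad\Psi=\max\{\ell,0\}^2-4g.$$

Writing $\Delta$ for the change in one step, we show that $\mathbb E\Delta\Psi\le17$ conditionally on the past.

*Most residuals carry no information about $B$.* The angle $\vartheta$ from $v$ to $Bv$ is uniform, and

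$$\Delta\ell=-\log|1-se^{i\vartheta}|,\qquad|\Delta\ell|\le2|s|\le1.$$

The variable $\langle a,u\rangle$ is uniform on $[-\|u\|,\|u\|]$, and $r=\langle a,u\rangle+\frac12\|v\|^2\cos\vartheta$. Let

$$I=\{|r|\ge\|u\|-\|v\|^2/2\}.$$

Then $\mathbb P(I)\le e^{-g}$. Outside $I$ the joint density of $(r,\vartheta)$ is constant, so $\vartheta$ is uniform given $r$. For fixed $|s|<1$, the mean of $\log|1-se^{i\vartheta}|$ is zero. Hence

$$\mathbb E\Delta\ell\le2\,\mathbb E[|s|;I].\tag{14}$$

*Using the information raises $g$.* Let $\alpha$ be the angle between $a$ and $u$, with $\alpha=\pi/2$ if $u=0$. Put

$$\tilde g=\log\max\{1,\|u^+\|/\|v\|^2\},\qquad R=\tilde g-g-\log\sin\alpha.$$

Since $\|u^+\|\ge\|u\|\sin\alpha$, we have $R\ge0$. Also $|g^+-\tilde g|\le2$ and $\mathbb E[-\log\sin\alpha]\le1$, so $\mathbb ER\le\mathbb E\Delta g+3$.

We claim that for $\ell>0$,

$$\ell\,\mathbb E\Delta\ell\le2+2\,\mathbb ER.\tag{15}$$

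If $g\ge\ell/2$, then (14) bounds the left side by $\ell e^{-\ell/2}\le1$. If $g<\ell/2$, then $\|u\|\le e^{-\ell}$, and there are two possibilities.

- If $|s|\le2e^{-\ell}$, then $2\ell|s|\le2$.
- If $|s|>2e^{-\ell}$, then $\|u^+\|\ge e^{-\ell}$. Thus $\tilde g\ge\ell$ and $2R\ge\ell\ge2\ell|s|$.

In both, $2\ell|s|\le2+2R$, so (15) follows from (14).

The function $\max\{\ell,0\}^2$ has a $2$-Lipschitz derivative. Therefore

$$\mathbb E\Delta\Psi\le2(2+2\,\mathbb ER)+1-4\,\mathbb E\Delta g\le17.$$

*Conclusion.* We have $g\le2\max\{\ell,0\}+\|u\|$, and $\|u_t\|\le\|u_0\|+T/2$ for $t\le T$. Hence

$$(\max\{\ell,0\}-4)^2\le\Psi+16+4\|u_0\|+2T.$$

Stop at time $T$ or when $\|x_t\|^2\le\epsilon$, whichever comes first. The expectation of the left side is then at most $C(x_0)+19T$. On success, $\ell\ge\frac12\log\frac1\epsilon$, so the left side is at least $\frac1{16}\log^2\frac1\epsilon$. Markov's inequality completes the proof. ∎

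### B.4 Proof of Theorem 5

Write $x=(\alpha,\beta)$. In this subsection $v$ denotes the scalar $\alpha^2/2-\beta$. Let

$$r_\pm(x)=\alpha e^\beta\pm\psi(v),\qquad\psi(v)=(1-e^{-v^2})/8,$$

each sampled with probability $1/2$, and let $\mathcal N=\{v=0\}$. Then $2F=\alpha^2e^{2\beta}+\psi(v)^2$. This vanishes only at the origin, and near it is of order $\alpha^2+v^4$. So (A1), (A2) and (A4) hold.

Put $\omega=ve^{v-v^2}$ and $\zeta=\pm\frac14\omega e^{-\alpha^2/2}$. Then

$$\nabla r_\pm=e^\beta\,(1+\zeta\alpha,\ \alpha-\zeta).$$

On $\mathcal N$ this is parallel to the tangent vector $(1,\alpha)$.

Suppose $v>0$. Then $0<\omega\le\min\{1,2v\}$, $|\zeta\alpha|\le1/4$, and $|\zeta|(1+\alpha^2)\le\omega/3$. Any step adds $\lambda(1+\zeta\alpha,\alpha-\zeta)$ to $x$ for some real $\lambda$. Minimizing over $\lambda$,

$$v^+=v+\lambda\zeta(1+\alpha^2)+\frac{\lambda^2}2(1+\zeta\alpha)^2\ge v-\frac{\zeta^2(1+\alpha^2)^2}{2(1+\zeta\alpha)^2}\ge v-\frac{\omega^2}{10}.$$

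Since $\omega^2\le\min\{2v,4v^2\}$, we get $v^+\ge4v/5$ and $v-v^+\le2v^2/5$. Thus $v^+>0$ and $1/v^+\le1/v+1$.

By induction, $v_t\ge1/(t+1/v_0)$ whenever $v_0>0$. The two bounds follow from $v\le\|x\|+\|x\|^2/2$ and $F\ge\psi(v)^2/2$, because $\psi$ is increasing on $(0,\infty)$. ∎

## C Proofs of the Lemmas

### C.1 Proof of Lemma 1

Differentiating (A3) at $s=0$ shows that the rows of $J_\xi(y)$ are tangent to $\mathcal N$. In particular, $J_\xi(y)v=0$. By (A2), $J_\xi(z)$ also vanishes on $T_z\mathcal S$. Hence $J_\xi(z)=J_\xi(z)\Pi_z$.

Apply the quadratic growth in (A4) along curves in $\mathcal N$ through $z$ with velocity in $E_z$. This gives $\Sigma_z\succeq2\mu\Pi_z$. So $\Sigma_z$ has range $E_z$, and $\Sigma_z^\dagger=(\Sigma_z+I-\Pi_z)^{-1}\Pi_z$ is bounded and Lipschitz in $z$. Since $w\in E_z$, the first two claims of (b) follow from the definitions.

Because $J_\xi(y)v=0$,

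$$Q_\xi=\frac12\int_0^1\nabla^2r_\xi(y+tv)[v,v]\,dt.\tag{16}$$

Thus $Q_\xi$, $b$ and $q_\xi$ are $O(\|v\|^2)$.

The vector $u$ is orthogonal to $T_z\mathcal S$ and within $O(\|u\|^2)$ of $T_z\mathcal N$, so $\|\Pi_zu\|\asymp\|u\|$. Also $\|v\|\le\operatorname{dist}(x,\mathcal S)\le\|u\|+\|v\|$ and $\|u\|\le2\operatorname{dist}(x,\mathcal S)$. It follows that

$$\rho\asymp\|u\|+\|v\|^2,\qquad D\asymp\|u\|+\|v\|\asymp\operatorname{dist}(x,\mathcal S).$$

Taylor expansion from $z$ to $y$, and then from $y$ to $x$, gives

$$r_\xi(x)=J_\xi(z)u+Q_\xi+O(\|u\|^2+\|v\|^3)=J_\xi(z)w+q_\xi+O(D\rho).$$

This proves (a).

For the last claim of (b), take a unit vector $\nu\perp T_z\mathcal N$ and any $e\in E_z$. The point $z+t\nu+t^2e$ is at distance $|t|+O(t^2)$ from $\mathcal S$, and its residual is

$$t^2\big(J_\xi(z)e+\tfrac12\nabla^2r_\xi(z)[\nu,\nu]\big)+O(t^3).$$

Letting $t\to0$ in the quartic growth condition gives

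$$\mathbb E\big\|J_\xi(z)e+\tfrac12\nabla^2r_\xi(z)[\nu,\nu]\big\|^2\ge2\mu.$$

If $v\ne0$, then $v/\|v\|=\nu+O(\|u\|)$ for some such $\nu$, since the normal spaces of $\mathcal N$ vary smoothly. Taking $e=-b/\|v\|^2$ and using (16), we get, near $\mathcal S$,

$$(\mathbb E\|q_\xi\|^2)^{1/2}\ge(\sqrt{2\mu}-CD)\|v\|^2\ge\sqrt\mu\,\|v\|^2.$$

Finally, the orthogonality in (b) gives $\mathbb E\|J_\xi(z)w+q_\xi\|^2\asymp\rho^2$. With (a), this proves (c). ∎

### C.2 Proof of Lemma 2

Regard $v$ as a smooth function of the point, and put $G(x,s)=v(x-J_\xi(x)^\top s)$. By (A3), $G(y,s)=0$ for all small $s$. Hence $\partial_s^jG(y,s)=0$ for $j=0,1,2$. These derivatives are Lipschitz in the first argument, uniformly in $\xi$, so

$$\partial_s^jG(x,s)=O(\|v\|),\qquad j=0,1,2.$$

The case $j=1$ gives (2).

The same bounds give $\partial_s^2\|G\|^2=O(\|v\|^2)$. Since the gradient of $\operatorname{dist}(\cdot,\mathcal N)^2$ is $2v$, Taylor expansion in $s$ yields

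$$\|v^+\|^2=\|v\|^2-4\langle Q_\xi,s\rangle+O(\|v\|^2\|s\|^2).\tag{17}$$

By (16), $b$ is a quadratic form in $v$ whose coefficients are bounded Lipschitz functions of $x$. Together with (2), this gives $b^+-b=O(\|v\|^2\|s\|)$.

The map $x\mapsto\Pi_zu$ is smooth, and its derivative at a point $z\in\mathcal S$ is $\Pi_z$. Its increment is therefore $-J_\xi(z)^\top s+O(\|s\|(D+\|s\|))$. Adding $b^+-b$ proves (3).

Lastly,

$$\langle b^+,w^+\rangle-\langle b,w\rangle=\langle b,w^+-w\rangle+\langle b^+-b,w^+\rangle=-\langle J_\xi(z)b,s\rangle+O\big(\|v\|^2\|s\|(D+\|s\|)\big).$$

Subtracting four times this from (17) proves (4). ∎

### C.3 Proof of Lemma 3

Here $\|s\|\le Ch\rho\le CD$. By (3) and Lemma 1,

$$\mathbb E\|w^+\|^2\le\|w\|^2-4\mu h\|w\|^2+Ch(D+h)\rho^2.$$

Since $D+h\le3\delta$ and $\rho^2\le2\|w\|^2+2\|v\|^4$, this gives (5) for small $\delta$.

Lemma 1 also gives $\mathbb E\langle q_\xi,s\rangle\ge\mu h\|v\|^4-Ch\|v\|^2D\rho$. The term linear in $w$ vanishes here because $\mathbb E\,J_\xi(z)^\top q_\xi=0$. Moreover,

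$$D\rho\le\|w\|^2+2\|w\|\|v\|+\delta\|v\|^2.$$

By (4) and Young's inequality, there is $C_1$ independent of $\delta$ such that, for small $\delta$,

$$\mathbb EY^+\le Y-2\mu h\|v\|^4+C_1h\|v\|^2\|w\|^2.$$

By (2), $\|v^+\|^2=(1+O(h\delta))\|v\|^2$ for every sample. With (5), this gives

$$\mathbb E\big[\|v^+\|^2\|w^+\|^2\big]\le(1-2\mu h)\|v\|^2\|w\|^2+Ch\delta\|v\|^6.$$

Take $\Lambda=C_1/\mu$. Adding the last two bounds, with weights $1$ and $\Lambda$, proves (6) for small $\delta$.

For (7), note that $N=0$ only on $\mathcal S$, where the iterate does not move. Otherwise, (2) and (5) give

$$\mathbb E(N^+)^2\le(1-3\mu h)N^2+Ch\delta\|v\|^4.$$

Now use $N^+\le N+\frac{(N^+)^2-N^2}{2N}$ and $\delta\|v\|^4/N\le\sqrt\delta\,\|v\|^2\le2\sqrt\delta\,Z$. ∎

### C.4 Proof of Lemma 4

Let $\sigma=r_\xi/\|r_\xi\|$. By Lemma 2, the product $\|v\|^2\|w\|^2$ changes by $O(h\delta\|v\|^2)$. Hence

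$$Z^+=Z-4h\kappa_\xi\langle q_\xi,\sigma\rangle+O(h\delta\|v\|^2).$$

Since $\langle r_\xi,\sigma\rangle=\|r_\xi\|$ and $\|\sigma\|\le1$, Lemma 1(a) gives

$$\langle q_\xi,\sigma\rangle\ge\|q_\xi\|-2\|r_\xi-q_\xi\|\ge\|q_\xi\|-C\|w\|-C\delta\|v\|^2.$$

By Lemma 1, $\|q_\xi\|\le C\|v\|^2$ and $\mathbb E\|q_\xi\|^2\ge\mu\|v\|^4$, so $\mathbb E\|q_\xi\|\ge c\|v\|^2$. Therefore

$$\mathbb EZ^+\le Z-(c-C\delta)h\|v\|^2+Ch\|w\|.$$

Because $Z\le2\|v\|^2$, this proves (8) for small $\delta$. ∎

## D Verification of the Examples

### D.1 Matrix sensing

Assumption (A1) is clear. The set $\mathcal S$ is an orbit of the orthogonal group $O(p)$, so (A2) holds. A step maps $X$ to $(I-2sA_\xi)X$, which has the same rank for small $s$. This is (A3).

For (A4), let $M=XX^\top$, so that $F(X)\ge\frac\gamma2\|M-M^*\|^2$. Write $\|\cdot\|_1$ for the nuclear norm. The orthogonal Procrustes formula gives

$$\operatorname{dist}(X,\mathcal S)^2=\operatorname{tr}M+\operatorname{tr}M^*-2\|M^{1/2}M^{*1/2}\|_1\le\|M^{1/2}-M^{*1/2}\|^2.$$

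By the inequality of Powers and Størmer (1970), the right side is at most $\|M-M^*\|_1\le\sqrt n\,\|M-M^*\|$. This proves quartic growth.

For $U,U^*\in\mathbb R^{n\times p_*}$, Lemma 5.4 of Tu et al. (2016) states that

$$\min_{O\in O(p_*)}\|U-U^*O\|^2\le\frac{\|UU^\top-U^*U^{*\top}\|^2}{2(\sqrt2-1)\,\sigma_{p_*}(U^*)^2}.$$

Every $X\in\mathcal N$ has the form $[U\ \ 0]$ up to an orthogonal factor on the right. This proves quadratic growth on $\mathcal N$.

Now suppose the measurements are isotropic, so $F=\frac\gamma2\|XX^\top-M^*\|^2$. This function is coercive and analytic. By Łojasiewicz's theorem, every gradient flow line converges to a critical point.

At a critical point, $R=M^*-XX^\top$ satisfies $RX=0$. Thus $M^*=XX^\top+R$ is a sum of symmetric matrices with orthogonal ranges. It follows that $R\succeq0$ and $\operatorname{rank}X+\operatorname{rank}R=p_*$.

If $R\ne0$, there are unit vectors $e,e'$ with $e^\top Re>0$ and $Xe'=0$. Moving to $X+t\,e\,e'^\top$ adds $t^2ee^\top$ to $XX^\top$ and decreases $F$ at second order. So $X$ is an unstable fixed point of the time-one map of the flow.

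For a $C^1$ map with everywhere invertible derivative, the initial points that converge to unstable fixed points form a null set (Lee et al., 2019). The time-one map has this property, so almost every flow line converges to $\mathcal S$.

### D.2 Two-layer networks

Assumptions (A1) and (A2) are clear. Equal neurons receive equal gradients, which gives (A3).

For a student neuron $j$ in group $i$, write $W_j=W_i^*+u_i+v_j$, where the $v_j$ sum to zero over the group. Let $M_i=\sum_jv_jv_j^\top$, summed over the same group. Then $r_a(W)=P(a)+O(\|u\|^2+\|v\|^3)$, where

$$P(a)=\sum_i\Big(p_i\tanh'\langle W_i^*,a\rangle\,\langle u_i,a\rangle+\tfrac12\tanh''\langle W_i^*,a\rangle\,a^\top M_ia\Big).$$

We show that the linear map from vectors $u_i$ and symmetric matrices $M_i$ to $P\in L^2$ is injective. If $P$ vanishes on the support of $a$, it vanishes identically as a meromorphic function.

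Consider the complex hyperplane $\langle W_i^*,a\rangle=\pi\sqrt{-1}/2$, on which $\tanh''$ has a triple pole and $\tanh'$ a double pole. At a generic point of it the other groups' terms are finite, because the teacher weights are non-parallel. Hence $a^\top M_ia$ vanishes on this hyperplane. The hyperplane misses the origin, so homogeneity gives $M_i=0$. The double pole then gives $u_i=0$ in the same way.

An injective linear map on a finite-dimensional space is bounded below. Since $\sum_i\operatorname{tr}M_i=\|v\|^2$, we conclude that $\sqrt{F(W)}\ge c(\|u\|+\|v\|^2)$ near $\mathcal S$. This gives both parts of (A4). ∎
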